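# Stable Equilibrium, Persistent Oscillation: An Amplification Threshold for the Full-Buffer Fluid Model of BBR/CUBIC Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

When BBR and CUBIC share a bottleneck, their sending rates often oscillate. Scherrer, Perrig and Schmid attribute this behavior to an unstable equilibrium of a fluid model. Their instability criterion concerns the slope of an unknown update function, which they replace by an approximation in order to evaluate it.

We analyze the same model (full buffer, no feedback delay) without this approximation, for any number of identical BBR flows and identical CUBIC flows. The equilibrium is always locally asymptotically stable, so oscillation requires a different explanation. For buffers above one bandwidth-delay product, coexisting flows and sufficiently small loss, we identify a closed-form gain $\Gamma$ with a sharp threshold. If $\Gamma<1$, small perturbations decay to the order of the loss rate. If $\Gamma>1$, suitable perturbations of that order grow geometrically, and the model has a periodic oscillation. We also give a sufficient condition for oscillation with explicit constants. It proves that the model has a 20-second oscillation in the default network of Scherrer et al.

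## 1. Introduction

Experiments have repeatedly shown cyclic rate changes in the competition between the congestion-control algorithms (CCAs) BBR [2] and CUBIC [4], see [6, 10, 11]. The cycles originate in the RTT probing of BBR. A large CUBIC window inflates the minimum-RTT estimate of BBR, which then displaces CUBIC. The smaller CUBIC window in turn deflates the next estimate.

Scherrer, Perrig and Schmid [10] formalize this loop for one flow per CCA. They summarize a probing interval by a function $w^{\leftarrow}$ that maps the CUBIC window at one probe to the window at the next. Their main result [10, Theorem 3] states that the equilibrium is unstable if $w^{\leftarrow}$ has slope below $-1$ around it. As $w^{\leftarrow}$ is unknown, they test the condition on the function $\tilde w^{\leftarrow}$ that would apply if the flows converged completely between probes.

This leaves open whether the differential equations themselves oscillate at a finite probing period, and for which networks. We address both questions within the full-buffer, delay-free model of [10], extended to several identical flows per CCA. Our contributions are the following.

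**Unconditional local stability.** The equilibrium is locally asymptotically stable for every network and every finite probing period (§3). The actual window update has slope $+1$ there. Hence, the criterion of [10], although valid for scalar maps, is not met by the fluid model.

**Sharp amplification threshold.** For buffers above one bandwidth-delay product (BDP), coexisting flows and small loss, we replace the unknown update function by an explicit map with a proven error bound (§4). A closed-form gain $\Gamma$ decides whether small perturbations above the loss scale are damped or amplified. If $\Gamma>1$, a periodic oscillation exists. In a narrower parameter range, an open set of initial states oscillates forever.

**Oscillation in concrete networks.** We give a sufficient condition for oscillation that contains no unspecified constants (§5). We verify it for the 100 Mbps default network of [10] at the actual probing period of 10 seconds.

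## 2. Background

The model of [10] combines the BBR model of [9] with the CUBIC model of [12]. A link has capacity $C$ (segments per second), buffer $B$ and propagation delay $\tau^{\mathrm p}_\ell$. It carries $N\ge1$ BBR flows and $N_{\mathrm C}\ge 1$ CUBIC flows. Flows of the same CCA are *identical*: they share their state and their propagation delay $\tau^{\mathrm p}_{\mathrm B}$ or $\tau^{\mathrm p}_{\mathrm C}$. The stability analysis of [10] has $N=N_{\mathrm C}=1$.

As in that three-variable analysis, the queue is not a state variable, and feedback and RTT probes take no time. The buffer counts as full, so the RTTs are $\tau_{\mathrm B}=\tau^{\mathrm p}_{\mathrm B}+B/C$ and $\tau_{\mathrm C}=\tau^{\mathrm p}_{\mathrm C}+B/C$. We write $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$.

### 2.1. CUBIC

A CUBIC flow stores a maximum window $m>0$ and a growth duration $s\ge0$. With $b=0.3$ and $c=0.4$, its window is
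$$w=m+c\,(s-K(m))^3,\qquad K(m)=(bm/c)^{1/3}.$$
Under loss rate $p$, the state follows
$$\dot m=\lambda\,(w-m),\qquad \dot s=1-\lambda s,\qquad \lambda=wp/\tau_{\mathrm C}.\tag{1}$$
The aggregate CUBIC rate, as a share of $C$, is $U=w/D$ with $D=C\tau_{\mathrm C}/N_{\mathrm C}$. The loss rate that holds CUBIC at share $U$ is
$$\pi(U)=\frac{\tau_{\mathrm C}}{DU\,K(DU)}\ \propto\ U^{-4/3}.$$

### 2.2. BBRv1

Let $X$ be the sum of the bottleneck-bandwidth estimates, divided by $C$. Each estimate is at least $\chi$, so $X\ge X_{\min}=N\chi/C\in(0,1)$. Given the probing strength $\alpha$ and $\beta=\min\{1,\alpha\}$, the relative load and the loss rate are
$$Y=\beta X+U,\qquad p=(1-1/Y)^+ .$$
The estimate follows
$$\dot X=XF,\qquad F=\frac{\alpha}{\max\{1,\;Y+(\alpha-\beta)X/N\}}-1,\tag{2}$$
with $F$ replaced by $F^+$ when $X=X_{\min}$.

RTT probes occur at times $nT$, where $T=10$ s in BBRv1. A probe sets
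$$\tau^{\min}=\tau^{\mathrm p}_{\mathrm B}+\frac{[\,4N+(1-b)N_{\mathrm C}w-\tau^{\mathrm p}_\ell C\,]_0^B}{C},\qquad \alpha=\min\Big\{\frac54,\frac{2\tau^{\min}}{\tau_{\mathrm B}}\Big\},$$
where the brackets denote clipping. Equivalently, the strength on $[nT,(n+1)T)$ is
$$\alpha=A(U(nT)),\qquad A(U)=\big[\,1+g\,(U-U_*)\,\big]_{\alpha_{\min}}^{5/4},\tag{3}$$
where
$$g=\frac{2(1-b)\tau_{\mathrm C}}{\tau_{\mathrm B}},\qquad U_*=\frac{\tau_{\mathrm B}/2-\tau^{\mathrm p}_{\mathrm B}+\tau^{\mathrm p}_\ell-4N/C}{(1-b)\tau_{\mathrm C}},\qquad \alpha_{\min}=\min\Big\{\frac54,\frac{2\tau^{\mathrm p}_{\mathrm B}}{\tau_{\mathrm B}}\Big\}.$$

All results below concern system (1)–(3), with state $\sigma=(X,m,s)$.

## 3. Fluid-Model Equilibrium

We first determine the local behavior of the complete system, including its RTT probes.

**Theorem 1. Stability of Long-Term Equilibrium.** *For all network parameters and all finite $T>0$, system (1)–(3) has a unique equilibrium $\bar\sigma$. It is locally asymptotically stable, and nearby solutions satisfy $|\sigma(nT)-\bar\sigma|=O(n^{-1/2})$. Moreover,*
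$$w(T)-w(0)=O\big(|\sigma(0)-\bar\sigma|^3\big)\qquad\text{as }\sigma(0)\to\bar\sigma.\tag{4}$$

*Proof Sketch.* The full proof is in Appendix B. By (1), $m$ moves at a speed that is cubic in the distance from equilibrium. The other two variables settle exponentially at values determined by $m$. A larger $m$ causes more loss, both directly and through $\alpha$, so the cubic drift points toward the equilibrium. This drift is too weak to overshoot within time $T$. ∎

By (4), the window update has slope $+1$ at equilibrium along every Lipschitz curve of initial states through $\bar\sigma$ that is parametrized by $w$. Thus $w^{\leftarrow}$ cannot be replaced by the non-increasing function $\tilde w^{\leftarrow}$ near equilibrium. Any persistent oscillation of the model must coexist with a stable equilibrium.

## 4. Conditions for Oscillation

### 4.1. Analysis Overview

From now on, we write $X_*=1-U_*$ and assume
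$$\alpha_{\min}<1,\qquad 0<U_*<1,\qquad X_{\min}\le X_*/2.\tag{5}$$
The first condition says that the buffer exceeds one BDP of the BBR path. The others say that both CCAs have a proper share at the *neutral point* $(X_*,U_*)$, where $\alpha=1$ and the link is exactly loaded.

The analysis compares the loss rate with the room for oscillation:
$$p_*=\pi(U_*),\qquad k=\frac{c}{4D},\qquad \Delta=\min\{1,kT^3\},\qquad \mathcal A=\min\{1-\alpha_{\min},\Delta\}.$$
Here $kT^3$ is a share that CUBIC is guaranteed to gain in a loss-free interval, and $1-\alpha_{\min}$ is the largest back-off of BBR. The deviation from the neutral point at probe $n$ is
$$\mathbf e_n=(\xi_n,u_n)=\big(X(nT)-X_*,\;U(nT)-U_*\big),\qquad |\mathbf e_n|=|\xi_n|+|u_n|.$$
We study deviations between the scales $p_*$ and $\mathcal A$. In this section and in Appendices C and D, unspecified constants depend only on $(T,g,U_*,N)$, and can be chosen locally uniformly in these parameters.

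### 4.2. Short-Term Dynamics

The basic estimate limits the loss that a CUBIC flow can absorb, whatever its competitors do.

**Lemma 1. Loss Budget.** *Along every solution of (1), the function $\Phi=\max\{\tfrac{11}{5}s+10K(m),\,6s\}$ satisfies, almost everywhere,*
$$\dot\Phi\le 6-p/\pi(U).$$

The proof is in Appendix A. The budget allows us to eliminate the internal CUBIC variables. Put
$$Q=gX_*,\qquad P=TQ,\qquad \nu=1-X_*/N,\qquad \zeta=(1-\alpha_{\min})/g,$$
and define
$$\Psi(\xi,u)=(\xi',\,-\xi'-Qu^-)\quad\text{with}\quad \xi'=\xi+P(u^-+\nu u^+).\tag{6}$$
Saturation at $\alpha_{\min}$ is captured by $\hat\Psi(\xi,u)=\Psi(\xi,\max\{u,-\zeta\})$.

**Lemma 2. Explicit Update Rule.** *Assume (5). For every $\varepsilon>0$ there are $\eta_\varepsilon,M_\varepsilon>0$ with the following property. If $p_*$, $|\mathbf e_n|$ and $|m(nT)/D-U_*|$ are at most $\eta_\varepsilon\Delta$, then*
$$|\mathbf e_{n+1}-\hat\Psi(\mathbf e_n)|\le\varepsilon|\mathbf e_n|+M_\varepsilon p_* .$$
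*Between the two probes, $|X-X_*|+|U-U_*|=O(|\mathbf e_n|+p_*)$, with a constant independent of $\varepsilon$.*

*Proof Sketch.* The full proof is in Appendix C. The budget rules out substantial overload, and cubic window growth rules out prolonged underload. Hence, CUBIC takes the share that BBR leaves. BBR shrinks at relative rate about $1-\alpha$ if $\alpha<1$, and grows at relative rate about $\nu(\alpha-1)$ if $\alpha>1$. ∎

### 4.3. Long-Term Dynamics

The behavior across probes is governed by the gain
$$\boxed{\ \Gamma=\Big(1-\frac{X_*}{N}\Big)\big(g\,(T+1)\,X_*-1\big)\ }$$
and by the associated two-probe multiplier $\Lambda=1+P(\Gamma-1)$.

**Theorem 2. Amplification Threshold.** *Assume (5) and $\Gamma\ne1$. There are constants $\eta\in(0,1)$ and $M\ge1$, depending only on $(T,g,U_*,N)$, such that the following holds whenever $Mp_*<\eta\mathcal A$. In (a), (b) and (d), let $|m(0)/D-U_*|\le\eta\mathcal A$.*

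*(a) Damping. If $\Gamma<1$ and $|\mathbf e_0|\le\eta\mathcal A$, then for all $n$,*
$$|\mathbf e_n|\le M\big((1-\eta)^n|\mathbf e_0|+p_*\big).$$

*(b) Amplification. If $\Gamma>1$, $Mp_*\le\xi_0\le\eta\mathcal A$ and $|\xi_0+u_0|\le\eta\xi_0$, then*
$$\xi_{2j+2}\ge\tfrac{1+\Lambda}{2}\,\xi_{2j}$$
*for $j=0,1,\dots$, until $\xi_{2j}$ first exceeds $\eta\mathcal A$.*

*(c) Oscillation. If $\Gamma>1$, there is a $2T$-periodic solution with $\min U<U_*$ and $\max U\ge U_*+\eta\mathcal A$.*

*(d) Bistability. If $1<\Lambda<P+Q$ and $1-\alpha_{\min}\le\eta\Delta$, then every solution in (b) satisfies $u_{2j}\le-\eta\mathcal A$ and $u_{2j+1}\ge\eta\mathcal A$ for all large $j$. These initial states include a non-empty open set.*

*Proof Sketch.* The full proof is in Appendix D. Suppose that BBR exceeds its neutral share by $\xi$ on an exactly loaded link. It then backs off for one interval. If $P+Q>1$, this leaves CUBIC $(P+Q-1)\xi$ above its neutral share. In the next interval, BBR grows until its excess is $\Lambda\xi$, and $\Lambda>1$ exactly if $\Gamma>1$. For $\Gamma<1$, all other sequences of back-off and growth decay as well. Part (c) follows from Theorem 3 below. In (d), saturation at $\alpha_{\min}$ stops the amplification within the range of Lemma 2. ∎

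### 4.4. Range of the Conditions

*Gain.* For one BBR flow, equal RTTs and $T=10$, the condition $\Gamma>1$ reads $15.4\,U_*(1-U_*)>1+U_*$. It holds for all $U_*\in[0.076,0.859]$. The gain condition in (d) holds, for example, at $U_*=0.1$. Part (d) also requires a buffer only slightly above one BDP.

*Small loss.* Fix the numbers of flows and let $C\to\infty$, with (5) and $\Gamma\neq1$ also holding in the limit. The hypothesis $Mp_*<\eta\mathcal A$ is eventually met in two natural scalings.

- If all delays, including $B/C$, are fixed, then $p_*=\Theta(C^{-4/3})$ and $\mathcal A=\Theta(C^{-1})$. The amplitude guaranteed in (c) is a constant number of segments, while the residual in (a) is $O(C^{-1/3})$ segments.
- If all delays scale as $1/C$, then $p_*=\Theta(C^{-1})$ and $\mathcal A$ is constant. The guaranteed amplitude is a constant share of the capacity.

*Probing period.* Solving $\Gamma=1$ gives the critical period
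$$T_{\mathrm c}=\frac{1+1/\nu}{gX_*}-1 .$$
At small loss, periods below $T_{\mathrm c}$ damp small perturbations. The idealized function $\tilde w^{\leftarrow}$ does not depend on $T$ and therefore cannot detect this transition.

## 5. Oscillation in Concrete Networks

Theorem 2 does not specify how small the loss must be. The next result can be checked numerically for a given network.

**Theorem 3. Explicit Oscillation Condition.** *Assume (5). Choose $0<a_1<a<\min\{1/4,\,1-\alpha_{\min}\}$ and $0<V<U_*-a/g$, and put*
$$L=12T\pi(V),\qquad L'=(1+a)L,\qquad \delta=5\pi(V)+\max\big\{\sqrt{NaL/2},\;2L/T\big\}.$$
*Suppose that $\delta<1$, and let $H(z)=(1-\delta)^{-1}-U_*+z/g$. Suppose further that*
$$X_{\min}e^{aT}<X_*-\frac ag,\qquad H(a)e^{L'}<1-V,\qquad \frac{2a}g<kT^3,\qquad 2L'<aU_*T,\tag{C1}$$
$$a_1T+L'+(1+a)\ln\frac{N-H(a_1)e^{-a_1T}}{N-H(a_1)e^{L'}}<aT,\tag{C2}$$
$$(1-z)\,e^{-z(T-h)}H(z)-kh^3<X_*-\frac ag\qquad\text{for all }z\in[a_1,a],\ h\in[0,T].\tag{C3}$$
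*Then (1)–(3) has a $2T$-periodic solution with $\min U<U_*$ and $U(0)\ge U_*+a/g$.*

*Proof Sketch.* The full proof is in Appendix E. We force $\alpha\ge1+a$ in every other interval, and Brouwer's theorem gives a periodic solution of the forced system. Suppose that the forcing is active. By (C2), periodicity requires a back-off of more than $a_1$ in the unforced interval. By (C3), CUBIC then grows enough for BBR to choose $\alpha\ge1+a$ by itself. Hence, the forcing is inactive. ∎

The default network of [10] has a capacity of 100 Mbps, a path propagation delay of 40 ms, $\tau^{\mathrm p}_\ell=10$ ms and a buffer of 1.5 BDP. We use 1500-byte segments. With one flow per CCA, $U_*\approx0.279$, $p_*\approx7.7\cdot10^{-5}$, $\Gamma\approx2.82$ and $T_{\mathrm c}\approx3.5$ s.

**Corollary 1. Oscillation in Default Network.** *For this network, with one flow per CCA, $T=10$ s and $\chi\le0.3\,C$, system (1)–(3) has a solution of period 20 s. In each period, its CUBIC window falls below 233 segments and rises above 274 segments.*

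Appendix F contains the verification. The guaranteed swing is 5% of the link capacity, which is only a lower bound on the actual swing.

## 6. Related Work

**Closest work.** The joint model, the split into short-term and long-term dynamics, and the feedback mechanism studied here are from Scherrer, Perrig and Schmid [10]. For one flow per CCA, they also establish uniqueness of the equilibrium and stability at fixed $\alpha$. The cubic degeneracy behind Theorem 1 was identified by Vardoyan, Hollot and Towsley [12] for CUBIC alone, and is used in [10] at fixed $\alpha$. We show that it also governs the loop closed by RTT probing.

**BBR/CUBIC competition.** Scholz et al. [11] and Miyazawa et al. [6] document the oscillation experimentally. The steady-state models of Ware et al. [13] and Mishra et al. [5] predict average shares. Sarpkaya et al. [8] compare steady-state and fluid models with testbed measurements, and find the fluid model less accurate for deep buffers and many flows.

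**Periodic solutions.** Excluding a trivial fixed point in order to obtain a periodic solution is a classical idea, as in Browder's theorem [1]. It has recently been applied to a queueing-delay system [14]. Browder's theorem needs an ejective fixed point, which Theorem 1 rules out here, so we exclude the equilibrium at a finite distance instead. Perry and Whitt [7] find coexisting stationary and periodic behavior in a different fluid model.

## 7. Conclusion

In the full-buffer fluid model, the BBR/CUBIC equilibrium is locally stable, and yet the model can oscillate. Under (5) and for small loss, $\Gamma=1$ separates damping from amplification, and $\Gamma>1$ implies a periodic oscillation.

Three questions remain open. First, our damping result is local and does not exclude large oscillations for $\Gamma<1$. Second, we do not prove that the periodic solutions are attracting; oscillation from an open set of states is established only under Theorem 2(d). Third, a real queue drains when the link is underloaded. Including this effect, along with feedback delay and non-identical flows, requires a larger model.

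## Appendix A. Basic Estimates

This appendix allows an arbitrary strength $\alpha\in[\alpha_{\min},5/4]$ in each probing interval. The vector field is locally Lipschitz in $(\sigma,\alpha)$. The projection at $X_{\min}$ can only reduce the distance between two solutions. Hence, solutions exist locally, are unique, and obey the usual Gronwall estimates in the initial state and in $\alpha$ (cf. [3]).

Write $d=s-K(m)$ and $r=d/K(m)\ge-1$. Then
$$w=m(1+br^3),\qquad \frac{\mathrm d}{\mathrm dt}K(m)=\frac b3\lambda K(m)r^3,\qquad \lambda K(w)=\frac p{\pi(U)}.\tag{7}$$

### A.1. Proof of Lemma 1

The function $\Phi$ is absolutely continuous along solutions. Almost everywhere, its derivative is that of a branch attaining the maximum.

The first branch is maximal for $r\le31/19$. By (7), its derivative is
$$\tfrac{11}5-\lambda K(m)\big[\tfrac{11}5(1+r)-r^3\big].$$
The polynomial $12+22r-11r^3$ is positive at $-1$, at $31/19$, and at its only local minimum $-\sqrt{2/3}$. It is therefore positive on $[-1,31/19]$. On this interval,
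$$\tfrac{11}5(1+r)-r^3\ge1+0.1r^3\ge(1+0.3r^3)^{1/3}=K(w)/K(m).$$
The derivative is thus at most $\frac{11}5-\lambda K(w)$.

On the second branch, $r>0$, so $s=K(m)(1+r)\ge K(w)$. The derivative is $6-6\lambda s\le6-\lambda K(w)$. The last identity in (7) completes the proof. ∎

### A.2. BBR Growth

For $a\ge0$, let
$$f_a(X)=\frac{1+a}{1+aX/N}-1=\frac{a(1-X/N)}{1+aX/N}.$$
We always have $F\le\alpha-1$. For $\alpha\le1$,
$$F=\alpha(1-p)-1.\tag{8}$$
For $\alpha=1+a$, the denominator in (2) is at most $(1+aX/N)/(1-p)$. Hence $F\ge(1-p)(1+f_a(X))-1$, and
$$F\ge f_a(X)-(1+a)p,\qquad\text{while}\qquad F\le f_a(X)\ \text{ if }Y\ge1.\tag{9}$$
Since $f_a(X)\ge0$ for $X\le1$, the same inequality and (8) give, for every $\alpha$,
$$\dot X/X\ge-(1-\alpha)^+-p\qquad\text{if }X\le1.\tag{10}$$

### A.3. CUBIC Growth

**Lemma 3. Window Evolution.**

*(i) If $p=0$ on an interval of length $h$, then $U$ is non-decreasing there and gains at least $kh^3$.*

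*(ii) If $p\ge\frac{30}{7}\pi(U)$, then $\dot U\le0$.*

*(iii) For all large $\varrho$, the set $\mathcal S_\varrho=\{X_{\min}\le X\le\varrho,\ s\ge0,\ m,w\in[1/\varrho,\varrho]\}$ is forward invariant and homeomorphic to a compact convex set.*

*Proof.* (i) Without loss, $m$ is constant and $\dot d=1$. Moreover, $(d+h)^3-d^3\ge h^3/4$ for all $d$.

(ii) Differentiating $w=m+cd^3$ gives
$$\dot w=cd^2(3-\lambda G),\qquad G=K(m)(3+2r+br^3).$$
For $r\le0$, we have $G\ge0.7K(m)\ge0.7K(w)$. For $r\ge0$, we have $G\ge K(m)(3+br^3)\ge3K(w)$. Thus $\lambda G\ge0.7\,p/\pi(U)$.

(iii) We have $\dot X\le0$ for $X\ge5/4$, and $\dot s=1$ at $s=0$. The functions $\max\{m,w\}=m+c(d^+)^3$ and $\min\{m,w\}=m+c(d^-)^3$ are continuously differentiable.

The maximum cannot increase when it is large. Indeed, $\dot m\le0$ if $d\le0$. If $d\ge0$, then (ii) applies because $p\ge1-1/U$.

The minimum cannot decrease when it is small. Indeed, $\dot m\ge0$ if $d\ge0$. If $d\le0$, then $\lambda G\le3wK(w/0.7)/\tau_{\mathrm C}\le3$.

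Finally, in the coordinates $(X,m,w)$, the set is a box intersected with the half-space $w\ge0.7m$. ∎

By (iii), all solutions exist for all positive times.

### A.4. Overload at a Probe

**Lemma 4. Terminal Loss.** *Consider a probing interval $[0,T]$ with $\alpha\le1+a$, where $a>0$. Let $V,L>0$ satisfy $U(T)\ge V$ and $\int_{\{U\ge V\}}p\,\mathrm dt\le L$. Then*
$$p(T-)\le5\pi(V)+\max\big\{\sqrt{NaL/2},\;2L/T\big\}.$$

*Proof.* Suppose otherwise, and let $(t_0,T)$ be the maximal terminal subinterval on which $p>5\pi(V)$. By Lemma 3(ii), $\dot U\le0$ there whenever $U$ is above $V$ or slightly below it. As $U(T)\ge V$, it follows that $U\ge V$ and $\dot U\le0$ on all of $(t_0,T)$.

By (8) and (9), $\dot X\le v:=Na/4$ on this subinterval. Hence $\dot p=\dot Y/Y^2\le v$.

Put $h=\min\{T,\sqrt{2L/v}\}$. Since $p(T-)>5\pi(V)+vh$, we have $t_0\le T-h$. Therefore
$$L\ge h\,p(T-)-vh^2/2\ge h\,p(T-)-L.$$
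This gives $p(T-)\le2L/h=\max\{2L/T,\sqrt{NaL/2}\}$, a contradiction. ∎

## Appendix B. Proof of Theorem 1: Stability of Long-Term Equilibrium

Constants in this appendix may depend on all parameters.

### B.1. Existence and Uniqueness

By (1), an equilibrium has $w=m$, $s=K(m)$ and $p=\pi(U)>0$. Put $\alpha=A(U)$ and $\kappa=\beta+(\alpha-\beta)/N$. Whenever $Y>1$,
$$XF=-\frac{\kappa X}{U+\kappa X}\Big(X-\frac{\alpha-U}\kappa\Big).\tag{11}$$
The stationary estimate is therefore $\hat X(U)=\max\{X_{\min},(\alpha-U)/\kappa\}$. The corresponding load is $\hat Y(U)=\max\{U+\beta X_{\min},Y^\circ\}$, where
$$Y^\circ=\alpha\quad(\alpha\le1),\qquad Y^\circ=1+\frac{(\alpha-1)(N-1+U)}{N+\alpha-1}\quad(\alpha\ge1).$$

These expressions are non-decreasing in $U$ and $\alpha$. Hence $\hat p(U)=(1-1/\hat Y(U))^+$ is non-decreasing, locally Lipschitz, and positive for large $U$. Since $\pi$ decreases strictly from $\infty$ to $0$, the equation $\hat p(U)=\pi(U)$ has exactly one root $\bar U$. With $\bar m=D\bar U$, the unique equilibrium is $\bar\sigma=(\hat X(\bar U),\bar m,K(\bar m))$.

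### B.2. Fast Variables

Let $\rho_n=|\sigma(nT)-\bar\sigma|$ be small, and put $m_n=m(nT)$. By Gronwall's inequality, the state stays within $O(\rho_n)$ of $\bar\sigma$ until the next probe. In particular, $Y>1$ and $d=O(\rho_n)$. Since $w-m=cd^3$ and $\dot m=\lambda cd^3$, throughout the interval
$$m=m_n+O(\rho_n^3),\qquad w=m_n+O(\rho_n^3),\qquad\alpha=A(m_n/D)+O(\rho_n^3).$$
This proves (4).

Define $\hat s(m)=\tau_{\mathrm C}/(m\,\hat p(m/D))$, and abbreviate $\hat X_n=\hat X(m_n/D)$ and $\hat s_n=\hat s(m_n)$. By (11) and (1), there is $\gamma>0$ such that, almost everywhere,
$$\frac{\mathrm d}{\mathrm dt}|X-\hat X_n|\le-\gamma|X-\hat X_n|+O(\rho_n^3),$$
$$\frac{\mathrm d}{\mathrm dt}|s-\hat s_n|\le-\gamma|s-\hat s_n|+O\big(|X-\hat X_n|+\rho_n^3\big).$$
The first inequality also holds if $\hat X_n=X_{\min}$. In that case $X\ge\hat X_n$, and the zero of (11) at $U=m_n/D$ is at most $\hat X_n$.

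Put $z_n=|X(nT)-\hat X_n|+\epsilon|s(nT)-\hat s_n|$ with a small constant $\epsilon>0$. Since $\hat X$ and $\hat s$ are Lipschitz near the equilibrium, integration gives a constant $q<1$ with
$$z_{n+1}\le qz_n+O(\rho_n^3).\tag{12}$$
It also gives $s-\hat s_n=O(z_n+\rho_n^3)$ throughout the interval.

### B.3. Slow Variable

Let $y_n=|m_n-\bar m|$, so that $\rho_n$ is comparable to $y_n+z_n$. The function $\hat d=\hat s-K$ vanishes at $\bar m$. As $\hat s$ is Lipschitz and decreasing, $\hat d(m)/(m-\bar m)$ lies between two negative constants near $\bar m$.

During the interval, $d=\hat d(m_n)+O(z_n+\rho_n^3)$, and $\lambda$ lies between two positive constants. Integrating $\dot m=\lambda cd^3$ yields, for some $\gamma_1>0$,
$$y_{n+1}\le y_n-\gamma_1y_n^3+O(\rho_n^2z_n+\rho_n^5).\tag{13}$$

Let $E_n=y_n+\epsilon'z_n$. By (12) and (13),
$$E_{n+1}\le E_n-\gamma_1y_n^3-\epsilon'(1-q)z_n+\epsilon'\,O(y_n^3+z_n^3)+O(\rho_n^2z_n+\rho_n^5).$$
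Choose first $\epsilon'$ and then the neighborhood of $\bar\sigma$ small enough. The negative terms then absorb both error terms, and $E_{n+1}\le E_n-\gamma_2E_n^3$ for some $\gamma_2>0$.

Thus small sublevel sets of $E$ are invariant from probe to probe, and $E_n=O(n^{-1/2})$. Together with the bound $O(\rho_n)$ between probes, this proves the theorem. ∎

## Appendix C. Proof of Lemma 2: Explicit Update Rule

Shift time so that the interval is $[0,T]$. Put $R=|\mathbf e_0|+p_*\le2\eta_\varepsilon\Delta$ and $\hat u=\max\{u_0,-\zeta\}$. For small $\eta_\varepsilon$, we have $\alpha-1=g\hat u=O(R)$. The implied constants below do not depend on $\varepsilon$.

### C.1. Confinement and Total Loss

From $\dot X/X\le(\alpha-1)^+$, we get $X\le X_*+O(R)<1$. By Lemma 3(i), $U$ cannot decrease while $U<1-X$. Hence $U\ge U_*-O(R)\ge U_*/2$ on $[0,T]$.

Let $t_1\le T$ be maximal such that $U\le U_*+\Delta$ on $[0,t_1]$. There, $w$ is within $D\Delta\le cT^3/4$ of $DU_*$. The same holds for $m$, which always moves toward $w$. Consequently,
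$$|d|^3=\frac{|w-m|}c\le T^3,\qquad |K(m)-K(DU_*)|^3\le\frac bc\,|m-DU_*|\le T^3 .$$
Thus $K(m)$, $s$ and $\Phi$ vary by $O(1)$ on $[0,t_1]$, regardless of $D$. Lemma 1 gives
$$\int_0^{t_1}p\,\mathrm dt\le\pi(U_*/2)\,\big(6T+O(1)\big)=O(p_*).\tag{14}$$

By (10), $X\ge X_*-O(R)>X_{\min}$ on $[0,t_1]$. If $U-U_*$ exceeds a sufficiently large multiple of $R$, then $p\ge5p_*\ge5\pi(U)$, and $U$ cannot increase. Hence $U\le U_*+O(R)<U_*+\Delta$ on $[0,t_1]$. This forces $t_1=T$ and proves the last claim of the lemma.

### C.2. Link Load

Choose a constant $M_1$ such that $M_1R>\max U-\min U$, and let $h=(M_1R/k)^{1/3}$. Since $R\le2\eta_\varepsilon kT^3$, we have $h=O(\eta_\varepsilon^{1/3})<T$. By Lemma 3(i), no subinterval of length $h$ is loss-free.

Thus, for each $t\in[h,T)$, there is a last time $t'\in[t-h,t]$ with $Y(t')\ge1$. On $(t',t)$, we have $\dot U\ge0$ and $\dot X\ge-(1-\alpha)^+$. Therefore
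$$Y(t)\ge1-(1-\alpha)^+h\qquad(h\le t<T).\tag{15}$$
For an upper bound, apply Lemma 4 with $V=U_*/2$, $a=gR$ and $L=O(p_*)$. Together, the bounds give
$$Y(T-)=1+O\big(Rh+\sqrt{Rp_*}+p_*\big).\tag{16}$$

### C.3. State at the Next Probe

If $\hat u\le0$, then (8) gives $\dot X=Q\hat u+O(R^2+p)$.

If $\hat u>0$, then $Y\ge1$ on $[h,T)$ by (15). There, (9) gives $\dot X=\nu Q\hat u+O(R^2+p)$. On $[0,h]$, we have $\dot X=O(R+p)$.

In both cases, integration and (14) yield
$$\xi_1=\xi_0+P(\hat u^-+\nu\hat u^+)+O(Rh+R^2+p_*).$$
Since $\beta=1+g\hat u^-$ and $U=Y-\beta X$, equation (16) gives
$$u_1=-\xi_1-Q\hat u^-+O\big(Rh+R^2+\sqrt{Rp_*}+p_*\big).$$
Both $h$ and $R$ tend to zero with $\eta_\varepsilon$. Moreover, $\sqrt{Rp_*}\le\epsilon R+p_*/\epsilon$ for every $\epsilon>0$. The error bound follows. ∎

## Appendix D. Proof of Theorem 2: Amplification Threshold

Let $\mathbf v=(1,-1)$, and note that $\Gamma=\nu(P+Q-1)$ and $0<\nu<1$. The map $\Psi$ is Lipschitz and positively homogeneous. It sends every point with $u\ge0$ to the line $\mathbb R\mathbf v$. Direct evaluation gives
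$$\Psi(-\mathbf v)=(\nu P-1)\mathbf v,\qquad\Psi(\mathbf v)=(1-P,\;P+Q-1),\qquad\Psi^2(\mathbf v)=\Lambda\mathbf v\ \text{ if }P+Q\ge1.\tag{17}$$

Because $m$ moves toward $w$, any bound on $|m(0)/D-U_*|$ and on all past values of $|U-U_*|$ also bounds $|m/D-U_*|$. We use this fact whenever we iterate Lemma 2.

### D.1. Convergence of the Reduced Map for $\Gamma<1$

We claim that every orbit of $\Psi$ tends to zero.

Suppose first that $u_n<0$ for all $n$. Then $\xi_{n+1}=\xi_n+Pu_n$ decreases, while $\xi_{n+1}=-u_{n+1}-Qu_n$ is positive. Hence $u_n\to0$, and then $\xi_n\to0$.

Every other orbit reaches $\mathbb R\mathbf v$, so it remains to consider $\pm\mathbf v$. If $\nu P\le1$, the point $-\mathbf v$ is contracted by the factor $1-\nu P$. Otherwise it is sent to a positive multiple of $\mathbf v$. For $\mathbf v$, there are four cases.

1. *$P+Q<1$.* Then $u_0,u_1<0$. Inductively, $u_{n+1}=(1-P-Q)u_n+Qu_{n-1}<0$, so the first argument applies.
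2. *$P+Q\ge1$ and $\Lambda\ge0$.* The orbit converges by (17), because $\Lambda<1$.
3. *$P+Q\ge1$, $\Lambda<0$ and $\nu P\le1$.* The orbit reaches the ray of $-\mathbf v$ and contracts there.
4. *$P+Q\ge1$, $\Lambda<0$ and $\nu P>1$.* Then $\Psi^3(\mathbf v)=(\nu P-1)|\Lambda|\,\mathbf v$, where $|\Lambda|<P(1-\Gamma)$. The positive numbers $\nu P-1$ and $1-\Gamma$ have sum $\nu(1-Q)<\nu$. Thus $\nu P<2$, and $(\nu P-1)|\Lambda|<P\nu^2/4<1/2$.

This proves the claim.

### D.2. Part (a)

By D.1 and compactness of the unit sphere, there is $J$ such that every point has an iterate of at most half its norm within $J$ steps. By homogeneity and the Lipschitz bound, there is then $n_0$ with $|\Psi^{n_0}\mathbf e|\le|\mathbf e|/4$ for all $\mathbf e$.

The function $\mathcal V(\mathbf e)=\sum_{0\le j<n_0}|\Psi^j\mathbf e|$ is Lipschitz and comparable to $|\mathbf e|$. It satisfies $\mathcal V(\Psi\mathbf e)\le\mathcal V(\mathbf e)-\frac34|\mathbf e|$.

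Fix a small $\varepsilon$ in Lemma 2. As long as that lemma applies and $|\mathbf e_n|\le\zeta$,
$$\mathcal V(\mathbf e_{n+1})\le\mathcal V(\mathbf e_n)-\tfrac12|\mathbf e_n|+O(p_*)\le q\,\mathcal V(\mathbf e_n)+O(p_*)$$
with a constant $q<1$. Hence $|\mathbf e_n|=O(q^n|\mathbf e_0|+p_*)=O(\eta\mathcal A)$, and the same bound holds between probes.

Since $\mathcal A=\min\{g\zeta,\Delta\}$, both provisos persist by induction if $\eta$ is small. A small change of $(T,g,U_*)$ changes $\Psi(\mathbf e)$ by at most $\varepsilon|\mathbf e|$, so the constants are locally uniform. This proves (a).

### D.3. Parts (b) and (d)

Now $\Gamma>1$, so $P+Q>1$ and $\Lambda>1$. For $0<\xi<(P+Q)\zeta$, the second coordinate of $\hat\Psi(\xi\mathbf v)$ is $(P+Q)\min\{\xi,\zeta\}-\xi>0$. Therefore
$$\hat\Psi^2(\xi\mathbf v)=\psi(\xi)\,\mathbf v,$$
where $\psi$ interpolates linearly between the points $(0,0)$, $(\zeta,\Lambda\zeta)$ and $((P+Q)\zeta,Q\zeta)$.

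Fix $\iota\in(1,P+Q)$ and $\omega>0$ with $(1-\omega)\Lambda\ge(1+\Lambda)/2$. If $\Lambda<P+Q$, also require $(1+\omega)\max\{\Lambda,Q\}\le\iota$. For $0<\xi\le\iota\zeta$, both the second coordinate above and $\psi(\xi)$ are at least $\gamma\xi$, for a constant $\gamma>0$.

Consider the cone $\mathcal K=\{\xi>0,\ |\xi+u|\le\theta\xi\}$. The Lipschitz constant of $\hat\Psi$ is bounded independently of $\zeta$. We can thus choose a constant $\theta>0$ such that, for $\mathbf e\in\mathcal K$ with $\xi\le\iota\zeta$:

- the second coordinate of $\hat\Psi(\mathbf e)$ is at least $\gamma\xi/2$, so that $\hat\Psi^2(\mathbf e)$ lies exactly on $\mathbb R\mathbf v$;
- the first coordinate of $\hat\Psi^2(\mathbf e)$ is within $\omega\psi(\xi)/2$ of $\psi(\xi)$.

Two applications of Lemma 2 add an error $O(\varepsilon\xi+M_\varepsilon p_*)$. Choose $\varepsilon$ small and then $M$ large. Suppose that $\mathbf e_n\in\mathcal K$, that $Mp_*\le\xi_n\le\iota\zeta$, and that Lemma 2 applies at probes $n$ and $n+1$. Then
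$$u_{n+1}\ge\gamma\xi_n/4,\qquad\mathbf e_{n+2}\in\mathcal K,\qquad|\xi_{n+2}-\psi(\xi_n)|\le\omega\,\psi(\xi_n).\tag{18}$$

For (b), take $\eta\le\min\{\theta,1/g\}$, so that $\eta\mathcal A\le\zeta$. Until $\xi_{2j}$ exceeds $\eta\mathcal A$, all deviations are $O(\eta\mathcal A)$. Lemma 2 therefore keeps applying if $\eta$ is small, and (18) gives the stated growth.

For (d), the choice of $\iota$ and $\omega$ ensures $\xi_{n+2}\le\iota\zeta$ in (18). All deviations are then $O(\zeta)=O(\eta\Delta)$, so Lemma 2 keeps applying. If $\xi_n\le\zeta$, then $\xi_{n+2}\ge\frac{1+\Lambda}2\xi_n$. If $\xi_n\ge\zeta$, then for small $\eta$,
$$\xi_{n+2}\ge(1-\omega)\min\{\Lambda,Q\}\,\zeta\ge\eta\mathcal A>Mp_* .$$
Thus (18) holds for all even $n$, and $\xi_{2j}$ is eventually at least a constant multiple of $\zeta=\mathcal A/g$. The cone condition bounds $u_{2j}$ from above, and (18) bounds $u_{2j+1}$ from below, as claimed. Since $Mp_*<\eta\mathcal A$, the admissible initial states have non-empty interior in the coordinates $(X,m,w)$.

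### D.4. Part (c)

We apply Theorem 3, whose proof does not use Theorem 2. Fix $\nu_1\in(\nu/\Gamma,\nu)$. For a small $\epsilon>0$, choose
$$a=\epsilon\mathcal A,\qquad a_1=\nu_1a,\qquad V=U_*/2,$$
and suppose that $p_*\le\epsilon^3\mathcal A$. Then $L,L'=O(\epsilon^2a)$ and $\delta=O(\epsilon a)$, so $H(z)=X_*+z/g+O(\epsilon a)$. By (5) and $\mathcal A\le kT^3$, condition (C1) holds for small $\epsilon$.

The left side of (C2) equals
$$(a_1T+L')\big(1/\nu+O(a)\big)=aT\big(\nu_1/\nu+O(\epsilon)\big),$$
which is below $aT$ for small $\epsilon$.

The left side of (C3) equals
$$X_*-\frac{z\Gamma}{\nu g}+\big(zX_*h-kh^3\big)+O(\epsilon a).$$
The bracket is at most $ah-kh^3\le a\sqrt{a/k}=O(\sqrt\epsilon\,a)$. Moreover, $z\Gamma/\nu\ge(\nu_1\Gamma/\nu)\,a$, where $\nu_1\Gamma/\nu>1$. Hence (C3) holds for small $\epsilon$.

Taking $\eta\le\min\{\epsilon^3,\epsilon/g\}$ proves (c). Decreasing $\eta$ and increasing $M$ preserves all four statements, so one pair of constants serves them all. ∎

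## Appendix E. Proof of Theorem 3: Explicit Oscillation Condition

### E.1. Forced System

Use the strength $\alpha_1=\max\{1+a,A(U(0))\}$ on $[0,T)$, and $\alpha_2=A(U(T))$ on $[T,2T)$. The map $\sigma(0)\mapsto\sigma(2T)$ is continuous and preserves $\mathcal S_\varrho$. By Lemma 3(iii) and Brouwer's theorem, it has a fixed point.

Extend the corresponding solution periodically. Integrating Lemma 1 over one period gives $\int p/\pi(U)\,\mathrm dt\le12T$. Hence, over any period,
$$\int_{\{U\ge V\}}p\,\mathrm dt\le L.\tag{19}$$

In E.2–E.5, we suppose that
$$U(0)<U_*+a/g,\tag{20}$$
and derive a contradiction. Under (20), $\alpha_1=1+a$. Put $z=(1-\alpha_2)^+$.

### E.2. Upper Bound on the Back-Off

Let $z>0$, and suppose that $X$ touches $X_{\min}$. Then $\max X\le X_{\min}e^{aT}$, because $X$ can grow only in the first interval. Some loss occurs, since $s$ is periodic, and at such a time $U>1-\max X$. By Lemma 3(i), $U$ never falls below this level afterwards. By periodicity and (C1), this contradicts (20).

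Thus, if $z>0$, the projection is inactive. Integrating $\dot X/X\le\alpha-1$ over a period gives $z\le a<1-\alpha_{\min}$. The clipping in (3) is then inactive as well, and $U(T)=U_*-z/g$.

If $z=0$, then $U(T)\ge U_*$. In both cases,
$$0\le z\le a,\qquad U(T)\ge U_*-z/g>V.\tag{21}$$

### E.3. Total Loss

By (19), (21) and Lemma 4, $Y(T-)\le(1-\delta)^{-1}$. Since $\beta=1$ in the first interval,
$$X(T)\le H(z).\tag{22}$$

Follow the solution backward from $T$, down to time $0$ if $z>0$, and down to time $-T$ if $z=0$. On this range, $\alpha\ge1$. As long as $X\le1-V$, loss can occur only when $U>V$. So (10), (19) and (C1) give
$$X(t)\le X(T)e^{L}\le H(a)e^{L'}<1-V.$$
By continuity, this bound holds on the whole range.

If $z>0$, then $X$ also decreases on $[T,2T]$. In either case, $X<1-V$ at all times, and hence
$$\int_0^{2T}p\,\mathrm dt\le L.\tag{23}$$

### E.4. Lower Bound on the Back-Off

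On $[0,T]$, define $Z(t)=X(t)\exp\big((1+a)\int_0^tp\big)$. By (9), $\dot Z/Z\ge f_a(X)>0$. Thus $Z$ increases, and $Z\le Z(T)\le H(z)e^{L'}<1$. Since $f_a$ decreases and $Z\ge X$, we also have $\dot Z\ge Zf_a(Z)$.

The increasing function $\phi(Z)=\ln Z-(1+a)\ln(N-Z)$ satisfies $\phi'(Z)\,Zf_a(Z)=a$. Therefore
$$\phi(Z(T))-\phi(Z(0))\ge aT.$$
Applying (10) on the second interval, together with (23), gives
$$Z(0)=X(2T)\ge Z(T)\,e^{-zT-L'}.$$

For $x\ge0$, the expression
$$\phi(Z)-\phi(Ze^{-x})=x+(1+a)\ln\frac{N-Ze^{-x}}{N-Z}$$
is non-decreasing in both $Z$ and $x$. If $z\le a_1$, then $aT$ would be at most its value at $Z=H(a_1)e^{L'}$ and $x=a_1T+L'$. This contradicts (C2). Hence $z\in(a_1,a]$.

### E.5. Recovery of CUBIC

If the second interval is loss-free, then Lemma 3(i), (21) and (C1) give
$$U(2T)\ge U_*-a/g+kT^3>U_*+a/g.$$

Otherwise, let $2T-h$ be the supremum of the times in $[T,2T)$ with $Y>1$. At that time, $U\ge1-(1-z)X$. By (8) and (22), also $X\le H(z)e^{-z(T-h)}$. The remaining time $h$ is loss-free, so Lemma 3(i) and (C3) give
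$$U(2T)\ge1-(1-z)e^{-z(T-h)}H(z)+kh^3>U_*+a/g.$$

Both cases contradict (20), because $U(2T)=U(0)$. We conclude that $U(0)\ge U_*+a/g$. Then $\alpha_1=A(U(0))$, and the periodic solution solves the original system (1)–(3).

### E.6. Crossing of the Neutral Share

Suppose that $U\ge U_*$ at all times. Then $\alpha\ge1$ throughout, and (19) bounds the entire loss of a period.

Put $\bar Y=\max\{1,Y\}=1/(1-p)$ and $\vartheta=(1-1/\alpha)U_*\in[0,1/5]$. Since $X/N\le\bar Y-U_*$, the denominator in (2) is at most $\alpha(\bar Y-\vartheta)$. Hence
$$\frac{\dot X}X\ge\frac1{\bar Y-\vartheta}-1\ge-p+\vartheta(1-p)^2\ge\vartheta-\frac75p.$$
In the first interval, $\vartheta\ge aU_*/(1+a)$. Integration over a period gives
$$0\ge\frac{aU_*T}{1+a}-\frac75L,$$
which contradicts the last inequality of (C1). Thus $\min U<U_*$. ∎

## Appendix F. Proof of Corollary 1: Default Network

The parameters are $C=25000/3$, $\tau_{\mathrm B}=\tau_{\mathrm C}=0.1$, $D=2500/3$, $g=1.4$, $\alpha_{\min}=0.8$, $k=1.2\cdot10^{-4}$ and $U_*=0.278857\ldots$. They satisfy (5). Choose
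$$a=0.07,\qquad a_1=0.0175,\qquad V=0.18 .$$
Then $DV=150$, $\pi(V)<1.382\cdot10^{-4}$ and $X_*-a/g>0.671$. It follows that
$$L<0.01659,\qquad L'<0.0178,\qquad\delta<0.0248,\qquad H(z)<0.7466+z/1.4 .$$
Increasing $H$ or $L'$ only makes (C1)–(C3) harder to satisfy, so we may use these bounds.

*Condition (C1).* The four inequalities follow from
$$0.3e^{0.7}<0.61,\qquad0.7966\,e^{0.0178}<0.82,\qquad0.1<0.12,\qquad0.0356<0.195 .$$

*Condition (C2).* With $H(a_1)<0.7591$, the left side is below
$$0.1928+1.07\ln\frac{0.3628}{0.2272}<0.694<0.7 .$$

*Condition (C3).* The product $(1-z)(0.7466+z/1.4)\,e^{-z(10-h)}$ decreases in $z$, so it suffices to take $z=a_1$. Write $h=6+x$ with $x\in[-6,4]$. We have $0.9825\cdot0.7591\,e^{-0.07}<0.6954$, as well as
$$e^{a_1x}\le1+a_1x+a_1^2x^2,\qquad h^3\ge216+108x+12x^2 .$$
The left side of (C3) is therefore at most
$$0.66948+0.0008\,|x|-0.0012\,x^2<0.67 .$$

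Theorem 3 now yields a 20-second periodic solution with $\min w<DU_*<233$ and $w(0)\ge D(U_*+0.05)>274$. ∎
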